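# The Price of the Master Sketch in Robust Aggregation of Distributed Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches for overlapping streams and multi-path networks are usually made order- and duplicate-insensitive (ODI), so that merging them reproduces the *master sketch* of the pooled data. Applications need only a correct answer. We study the worst-case gap in space between these requirements, for data sets with a known bound $m$ on the number of distinct items.

First, consider any deterministic sketch of $b$ bits, or of $b$ stored items, that is correct for every placement of the data at overlapping sites. We translate it, with no loss of accuracy but no bound on running time, into a randomized ODI sketch with at most $2\sqrt{mb}$ items in expectation. The translation also applies to randomized sketches whose guarantee covers all placements at once.

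Second, this cost is optimal. Condorcet winners in $r\le m/4$ tournaments can be found with $r$ items under arbitrary multi-path merging. For explicit tournaments and error $1/m$, a sketch that is merely *unbiased* with respect to the master sketch on all inputs needs $\Theta(\sqrt{mr}\log m)$ bits.

Third, no useful general translation exists when the guarantee holds only for each route separately. An explicit promise problem has a multi-path sketch of polylogarithmic size, while every unbiased sketch needs $\Omega(m)$ bits.

## 1 Introduction

When data arrives at many observation points, each point summarizes what it sees, and the summaries are combined on their way to a base station. Duplicates are hard to avoid. A sensor network forwards each message along several paths to survive losses, and a packet crossing a backbone is recorded by several routers. The established remedy is an order- and duplicate-insensitive (ODI) sketch [5, 17]. Its merge operation is commutative, associative and idempotent, so the result depends only on the set of items observed.

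Hadjieleftheriou, Byers and Kollios [9] compare the merged result with the *master sketch*, which a single observer would have built from all the data. They distinguish two guarantees. A union of sketches is *unbiased* if its expected answer equals that of the master sketch. It has *bounded error* if it merely meets the same accuracy requirement. They claim the first for their variant of Count-Min. For their variant of the Quantile Digest [19], which depends on order, they claim only the second. They close by asking for automatic translations into robust sketches, and for the boundary of what can be translated.

This raises a basic question about the ODI framework. Suppose that a small sketch already answers correctly in spite of duplicates. Can it be made ODI, or at least unbiased, at modest cost? If so, nothing is lost by designing only ODI sketches. We show that the cost can be exponential, and we determine it. The answer depends on the order of the quantifiers in the error guarantee.

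Suppose first that the sketch is deterministic, or that with high probability it is correct for all placements of the data at once. Theorem 3 gives an automatic translation for every problem. On data sets of at most $m$ items, a sketch of $b$ bits or $b$ stored items becomes an equally accurate ODI sketch with at most $2\sqrt{mb}$ items in expectation. We bound only the size of sketches, not running time.

Theorem 4 shows that no translation does better, even if the target is only unbiasedness. The hard problem is MAX under a non-transitive comparison: find the item that beats all others, if there is one. A knockout competition solves it with one $O(\log m)$-bit item along any route. Unbiased sketches need $\Omega(\sqrt m)$ bits at constant error. For $r$ such competitions and error $1/m$, the bounds match up to a constant factor.

Suppose instead that the sketch is correct with high probability on each fixed route. Then the cost can be essentially that of storing the data. Theorem 6 gives a promise problem on which such a sketch has polylogarithmic size and unbiased sketches need $\Omega(m)$ bits.

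Both small sketches have commutative and idempotent merge operations, so associativity is the only ODI axiom that they lack. Both lower bounds hold already for two sites without duplicates. They also apply to linear sketches, and to streaming algorithms whose output distribution is independent of arrival order. In each case the invariance is required on all inputs, including those outside the promise.

An ordinary communication lower bound cannot prove these results, because the problems are easy under every partition of the input. We instead divide one input between the sites in two different ways. Under one division a short message leads to one answer, and under the other it leads to the opposite answer. Unbiasedness forbids this disagreement.

## 2 Problem Setting

Fix a finite universe $U$ and a known bound $m$. A *data set* is a nonempty set $D\subseteq U$ with $|D|\le m$. Repeated observations of an item are the same element of $U$, while separate readings with equal values carry different identifiers. A *problem* assigns a nonempty set of acceptable answers to each data set and query. This includes approximation, search and promise problems. Outside a promise, every answer is acceptable.

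A *layout* of $D$ is a sequence $(D_1,\dots,D_k)$ of sets with union $D$, one per site. The sets may overlap or be empty. A *scheme* uses a shared random seed, which is not charged to its size. For each seed, a function $\mathcal S$ maps sets of at most $m$ items to words of a prefix-free code. An evaluator answers a query from the seed and $(\mathcal S(D_1),\dots,\mathcal S(D_k))$. The master sketch corresponds to the one-site layout $(D)$.

**Definition 1** (Bounded Error). A scheme has *error* $\delta$ if, for every data set, query and layout, its answer is acceptable with probability at least $1-\delta$. It has *uniform error* $\delta$ if, for every data set and query, with probability at least $1-\delta$ its answer is acceptable on all layouts simultaneously.

The two notions coincide for deterministic schemes.

**Definition 2** (Unbiasedness). A scheme is *unbiased* if, for every data set and query, the answer on every layout has the same distribution as the answer from the master sketch.

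For yes/no queries, this is exactly the equality of expectations required in [9]. Our lower bounds use only such queries.

**Definition 3** (Order and Duplicate Insensitivity). A scheme is *ODI* if, for each seed, there is an operation $\oplus$ with $\mathcal S(A)\oplus\mathcal S(B)=\mathcal S(A\cup B)$ whenever $|A\cup B|\le m$, and the evaluator uses only the merged sketch.

An ODI scheme is unbiased, and its error is uniform.

To model deeper hierarchies, a *multi-path sketch* has a state for each single item, an empty state, and a binary merge operation subject to no axioms. A *route* for $D$ is a binary tree whose leaves are labeled by items of $D$, each item at least once. Every acyclic aggregation network unfolds into a route. Error is defined with routes in place of layouts. A multi-path sketch gives a scheme in which each site, and then the evaluator, merges in a fixed order.

We prove our lower bounds in a more permissive model.

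**Definition 4** (Imbalance). In a *protocol*, Alice holds $A$, and Bob holds a disjoint set $B$ and a yes/no query about the data set $A\cup B$. They share a seed. Alice sends one prefix-free message, and Bob answers. The *cost* is the maximum over $A$ of the expected message length. The protocol has *imbalance* $\eta$ if, for each data set and query, the probability of answering 1 varies by at most $\eta$ over the splits $(A,B)$.

An unbiased scheme gives a protocol of imbalance 0 with the same error, whose cost is the expected sketch size. So does a linear sketch of the indicator vector of $D$, with any decoder. So does a streaming algorithm whose output distribution is independent of arrival order.

### 2.1 Two Standard Tools

The first tool is a form of the indexing bound for large alphabets and small error; compare [12]. Logarithms are base 2, and $\mathrm{kl}(\alpha\|\beta)$ is the relative entropy between bits with means $\alpha$ and $\beta$.

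**Lemma 1.** *Let $X=(X_1,\dots,X_N)$ have independent coordinates, each uniform on a set of $t$ values. Let $\Pi$ be independent of $X$, and let $M$ satisfy $H(M\mid\Pi)\le s$. Choose an index $i$ and a possible value $x$ of $X_i$ uniformly, independently of $(X,\Pi,M)$. Call the event $X_i=x$ a hit. If a bit $Y$ is computed from $(M,\Pi,i,x)$ and fresh randomness, then*
$$s\ge N\cdot \mathrm{kl}\big(\Pr[Y=1\mid \text{hit}]\ \big\|\ \Pr[Y=1]\big).$$

*Proof.* By independence, $s\ge I(X;M,\Pi)\ge\sum_j I(X_j;M,\Pi)$. Conditioning on a hit leaves $(i,x)$ uniform. The last sum is therefore $N$ times the relative entropy of the law of $(M,\Pi,i,x)$ given a hit with respect to its unconditional law. Apply data processing. $\square$

The second tool is the leftover hash lemma [10], stated for measures of mass at most one.

**Lemma 2.** *Let $\mu$ be a measure on $\{0,1\}^w$ with total mass $|\mu|\le1$ and all point masses at most $\gamma$. Let $F$ be a finite field of characteristic 2, and let $h:\{0,1\}^w\to F$ be a uniformly random $\mathbb F_2$-linear map. Then*
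$$\mathbb E_h\sum_{a\in F}\Big|\mu(h^{-1}(a))-\frac{|\mu|}{|F|}\Big|\le\sqrt{|F|\gamma}.$$

*Proof.* Distinct strings collide with probability $1/|F|$. Hence the expected sum of the squared differences is at most $\sum_\omega\mu(\omega)^2\le\gamma$. Apply Cauchy–Schwarz. $\square$

### 2.2 Other Related Work

Considine et al. [5] and Nath et al. [17] developed ODI aggregation, and the latter characterized it algebraically. Mergeable summaries [1] and composable core-sets [11] ask only that accuracy survive composition.

The closest structural work is by Feldman et al. [6]. They turn deterministic streaming algorithms for total symmetric functions into algorithms for arbitrary merge trees. They note that associativity and commutativity are not required for correctness, but their randomized model assumes order-independent output for every seed. They also separate streaming from merging on a promise problem. Li, Nguyen and Woodruff [16] linearize turnstile algorithms that tolerate very long streams. Kallaugher and Price [13] show a gap of $O(\log n)$ versus $\widetilde\Omega(n^{1/3})$ between streaming and linear sketching on restricted streams. The separations in [6, 13] come from simultaneous communication bounds, which also rule out small mergeable sketches. Our separations lie within the class of mergeable sketches. Pseudo-deterministic streaming [8] studies a different invariance, in which the answer should not depend on the coins.

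Several of our ingredients are known. Filtering a set against a random sample goes back to Clarkson [3] and Karger, Klein and Tarjan [14]; see also [15]. Our size calculation is the sampling lemma of Gärtner and Welzl [7]. Cohen et al. [4] use a similar count, and a similar bound on essential items, for sketches that are already ODI. Section 5 borrows the crossed pointers of the SymmetricIndex problem [6] and the hidden groups of Boolean hidden hypermatching [20], and uses Shamir's secret sharing [18]. To our knowledge, the general translation and both separations are new.

## 3 Translating Robust Sketches into ODI Sketches

We start from an arbitrary scheme, which need not have a merge operation. Say that it has *size* $b\ge1$ if either every sketch has at most $b$ bits, or every sketch $\mathcal S(B)$ is simply a subset of $B$ with at most $b$ items.

### 3.1 Basics

Fix the seed. A set $A$ *covers* an item $x$ if there are sets $B,B'$ of at most $m$ items with
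$$B\subseteq A,\qquad x\in B'\subseteq A\cup\{x\},\qquad \mathcal S(B)=\mathcal S(B').$$
Thus a site holding $x$ can send a message that could also have been produced from $A$ alone. The following is immediate.

**Property 1** (Monotonicity). If $A$ covers $x$, then so does every superset of $A$.

Call $x\in A$ *essential* in $A$ if $A\setminus\{x\}$ does not cover it.

**Property 2** (Few Essential Items). For a scheme of size $b$, every set $A$ of at most $m$ items has at most $b$ essential items.

*Proof.* Let $E$ be the set of essential items. Suppose that distinct $B,B'\subseteq E$ have the same sketch. After exchanging them if necessary, choose $x\in B'\setminus B$. Then $A\setminus\{x\}$ covers $x$, a contradiction. So $\mathcal S$ is injective on the subsets of $E$.

If sketches have at most $b$ bits, this gives $2^{|E|}\le2^b$. If sketches are subsets, then $\mathcal S$ permutes the subsets of $E$. In that case $E$ itself is a sketch, and $|E|\le b$. $\square$

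### 3.2 Design and Theory

Extend the seed by an independent random set $R\subseteq U$ that contains each item independently with probability $p$. The new sketch keeps the sampled items and the items that the sample fails to cover:
$$\mathcal T(D)=(D\cap R)\ \cup\ \{x\in D: D\cap R\text{ does not cover }x\}.$$

**Property 3** (Union Property). If $|D_1\cup D_2|\le m$, then $\mathcal T(D_1\cup D_2)=\mathcal T\big(\mathcal T(D_1)\cup\mathcal T(D_2)\big)$.

*Proof.* Let $D=D_1\cup D_2$ and $D'=\mathcal T(D_1)\cup\mathcal T(D_2)$. We have $D'\subseteq D$ and $D'\cap R=D\cap R$, so it suffices to show that $\mathcal T(D)\subseteq D'$. Let $x\in\mathcal T(D)\cap D_i$. Either $x\in R$, or $D\cap R$ does not cover $x$. In the second case $D_i\cap R$ does not cover it either, by Property 1. In both cases $x\in\mathcal T(D_i)$. $\square$

Sketches can therefore be merged, and updated one item at a time, by taking the union and applying $\mathcal T$. It remains to answer queries without knowing which covered items were present.

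**Theorem 3.** *Suppose that a problem has a scheme of size $b$ and uniform error $\delta$. Then it has an ODI scheme of error $\delta$ whose sketch of each data set $D$ is a subset of $D$ with at most $2\sqrt{mb}$ items in expectation. The hypothesis is needed only for layouts with at most $|U|$ sites.*

*Proof.* We use $\mathcal T$ with $p=\min\{1,\sqrt{b/m}\}$.

To bound the size, fix the original seed and let $A=D\cap R$. For $x\in D$, let $\pi_x$ be the probability that $A\setminus\{x\}$ does not cover $x$. This event is independent of whether $x\in R$. The expected number of essential items of $A$ is thus $p\sum_x\pi_x$, which is at most $b$ by Property 2. Hence
$$\mathbb E|\mathcal T(D)|=p|D|+(1-p)\sum_{x\in D}\pi_x\le pm+\frac{(1-p)b}{p}\le2\sqrt{mb}.$$

To answer a query from $T=\mathcal T(D)$, compute $A=T\cap R$ and go through all $x\in U$ in order.

- If $x\in T$, create a site holding $\{x\}$.
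- If $x\notin T$ and $A$ covers $x$, take the lexicographically first witnessing pair $(B_x,B'_x)$ and create a site holding $B_x$.
- Otherwise create no site.

Apply the original evaluator to the sketches of these sites.

For the analysis, replace $B_x$ by $B'_x$ for every $x\in D\setminus T$. Each such $x$ is covered by $A$, so it has a site. No sketch changes. After the replacement, every site holds a subset of $D$ and every item of $D$ is held by some site. Our answer is therefore exactly the original scheme's answer on a layout of $D$ with at most $|U|$ sites. With probability at least $1-\delta$, all such answers are acceptable. $\square$

The layout in this proof depends on the seed, which is why the error must be uniform. Section 5 shows that this hypothesis cannot be dropped.

## 4 Distributed Elections

We now show that the square root in Theorem 3 is necessary.

### 4.1 Basics

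The universe is divided into $r$ *elections*. Within each, a fixed tournament specifies which of any two items *beats* the other. An item of $D$ is a *Condorcet winner* if it beats every other item of $D$ in its election. A query names an item $v$. The answer must be 1 if $v$ is the Condorcet winner of its election, and 0 if another item is. If there is no Condorcet winner, both answers are acceptable.

The *knockout sketch* stores at most one item per election. A merge keeps the winner of the two stored items. A query is answered 1 if its item is stored.

**Property 4** (Bounded Error). The knockout sketch is deterministic, commutative and idempotent. It stores at most $r$ items and is correct on every route.

Indeed, a Condorcet winner survives every merge on its path to the root.

We use the following tournaments. Assume $1\le r\le m/4$. Put $K=\lfloor\sqrt{m/r}\rfloor\ge2$ and $t=20m$, and choose a prime $q$ with $Kt<q\le2Kt$. Split $I=\{1,\dots,Kt\}\subset\mathbb F_q$ into blocks $I_1,\dots,I_K$ of size $t$. In each election, an item is a pair $(P,a)$ consisting of a point $P=(x,y)\in\mathbb F_q^2$ and a slope $a\in I$. The rule is:

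> $(P,a)$ beats $(P',a')$ if $P'\ne P$, $a'\ne a$, and $P'$ lies on the line through $P$ of slope $a$.

Two distinct points determine one line, so this rule never applies in both directions. Every remaining pair is won by the lexicographically larger triple $(x,y,a)$, reading field elements as $0,\dots,q-1$. Items have $O(\log m)$ bits.

### 4.2 The Cost of Unbiasedness

**Theorem 4.** *Let $1\le r\le m/4$ and $1/m\le\delta\le1/3$. Every protocol for these elections with error $\delta$ and imbalance $1/10$ has cost $\Omega(\sqrt{mr}\log(1/\delta))$. Consequently, for every error bound in $[0,1/m]$, the optimal expected sizes of unbiased schemes and of ODI schemes are both $\Theta(\sqrt{mr}\log m)$ bits.*

*Proof.* The upper bound, with error zero, follows from Property 4 and Theorem 3. For the lower bound, consider a protocol of cost $s$.

Call a point *admissible* if its first coordinate lies in $I$, and a line admissible if its slope lies in $I$. Each admissible point lies on $|I|$ admissible lines, and each admissible line contains $|I|$ admissible points. So a uniformly random incident pair $(P,\ell)$ of admissible objects has uniform marginals. The same is true of a uniformly random non-incident pair.

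We use two kinds of random sets.

- A *fan* at $P$ consists of the $K$ items $(P,a_j)$, where the $a_j\in I_j$ are independent and uniform.
- A *comb* on a line $\ell$ with slope in $I_j$ has $K$ *teeth*. Tooth $i$ sits at the point of $\ell$ with a uniformly random first coordinate $x_i\in I_i$. It consists of $K-1$ items at that point, with one uniformly random slope from each block other than $I_j$. All choices are independent.

Choose a special election uniformly. In each other election, independently choose a non-incident admissible pair, and place a fan at its point and a comb on its line.

In the special election, choose an incident admissible pair $(P,\ell)$. Let $x\in I_i$ be the first coordinate of $P$, and let $a\in I_j$ be the slope of $\ell$. Let $P_0$ be the point of $\ell$ with first coordinate 0. Put $v=(P,a)$ and $v_0=(P_0,a)$. These items have equal slopes, so $v$ beats $v_0$ by the lexicographic rule. The query is $v$. We complete the input in two ways.

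*The fan experiment.* In the special election, Alice receives a fan at $P$. Bob receives $v_0$ and a comb on $\ell$ with tooth $i$ removed. In the other elections, Alice receives the fans and Bob the combs. A hit occurs if the special fan has $a_j=a$.

Without a hit, every item of the special election other than $v_0$ sits on $\ell$, away from $P_0$, with a slope different from $a$. Then $v_0$ is the Condorcet winner, and the answer must be 0.

*The comb experiment.* In the special election, Alice receives a comb on $\ell$, and Bob receives $v$ and $v_0$. In the other elections, Alice receives the combs and Bob the fans. A hit occurs if the special comb has $x_i=x$.

Without a hit, no tooth sits at $P$. Then $v$ is the Condorcet winner, and the answer must be 1.

In both experiments the two sets are disjoint. Each election has at most $K^2$ items, so there are at most $m$ in total.

Conditioned on a hit, *the data set and query have the same distribution in the two experiments*. Indeed, a hit has probability $1/t$ whatever the pairs are, so conditioning affects only $a_j$ or $x_i$. A fan at $P$ with $a_j=a$ is just $v$ together with a tooth at $P$. In both cases, therefore, the special election contains $v$, $v_0$, and a comb whose $i$-th tooth sits at $P$.

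Let $\alpha_1$ be the probability of answer 1 given a hit in the fan experiment. Let $\alpha_0$ be the probability of answer 0 given a hit in the comb experiment. The bound on imbalance gives
$$\alpha_0+\alpha_1\ge 9/10. \tag{1}$$

We apply Lemma 1, with $N=rK$, to each experiment.

In the fan experiment, let $\Pi$ consist of the seed and the $r$ points, let $X$ list the slopes in Alice's fans, and let $M$ be her message. The index is the special election together with $j$, and the tested value is $a$. Since the marginals are uniform, these are uniform and independent of $(X,\Pi,M)$. Bob's input can be generated from them and $\Pi$ with fresh randomness. Let $Y$ be his answer.

In the comb experiment, let $\Pi$ consist of the seed and the $r$ lines, and let $X$ list the first coordinates of Alice's teeth. The index is the special election together with $i$, and the tested value is $x$. The same conditions hold. Let $Y$ be the complement of Bob's answer.

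In each case $H(M\mid\Pi)\le s$, and $Y=1$ requires an error or a hit. Hence $\Pr[Y=1]\le\delta+1/t\le1.05\,\delta\le0.35$. By (1), one experiment has $\Pr[Y=1\mid\text{hit}]\ge0.45$. Thus
$$s\ge rK\cdot\mathrm{kl}(0.45\,\|\,1.05\,\delta).$$
The last factor is at least $\mathrm{kl}(0.45\|0.35)>0$, and also at least $0.45\log\frac1{1.05\delta}-1$. So it is $\Omega(\log(1/\delta))$. Finally, $rK\ge\sqrt{mr}/2$. $\square$

Theorem 3 is thus tight up to a constant for sketches that store items. For size measured in bits, the same example is within a factor $O(\sqrt{\log m})$ of it.

## 5 Sketches with Per-Route Guarantees

We next consider sketches whose guarantee holds for each fixed route separately.

### 5.1 Basics

Let $m$ be sufficiently large and put $d=\lfloor\log m\rfloor-1$. Let $g$ be a power of two with $6d^2\le g<12d^2$. Set
$$L=2^{d-1}/g,\qquad w=2dg+4.$$
Let $F$ be the field with $2g$ elements, and fix distinct nonzero $\xi_1,\dots,\xi_g\in F$.

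The cube $\{0,1\}^d$ has $2d$ *sides*, each obtained by fixing one coordinate. Identify each side with $[g]\times\mathbb Z_L$ in a fixed way. A *key* for a side $\kappa$ consists of shifts $\tau_1,\dots,\tau_g\in\mathbb Z_L$ and an $\mathbb F_2$-linear map $h_\kappa:\{0,1\}^w\to F$. It partitions the side into $L$ *groups*
$$G_{\kappa,y}=\{(j,y+\tau_j):j\in[g]\},\qquad y\in\mathbb Z_L.$$

A *configuration* consists of:

- a key for each side;
- a string $W_{u,\kappa}\in\{0,1\}^w$ for each side $\kappa$ and vertex $u\in\kappa$;
- a set $J\subseteq\{0,1\}^d$ of *active* vertices;
- a polynomial $\varphi_{\kappa,y}$ over $F$ of degree less than $d$ for each group.

It defines a data set with two kinds of items.

The *vertex item* of $u$ contains $u$, its $d$ strings $W_{u,\kappa}$, and the keys of the $d$ sides that do **not** contain $u$.

The *control item* of $(\kappa,y)$ contains $(\kappa,y)$ and $g$ entries. Let $u$ be the $j$-th member of $G_{\kappa,y}$. Entry $j$ is blank if $u\notin J$, and otherwise it is
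$$\varphi_{\kappa,y}(\xi_j)+h_\kappa(W_{u,\kappa}).$$

There are $2^d+2dL\le m$ items, each with $\mathrm{polylog}(m)$ bits. In the *cube problem*, the promise is that $D$ comes from a configuration with $|J|\ge2^d/3$ in which all the polynomials have the same constant term $\lambda\in\{0,1\}$. The required answer is $\lambda$.

Given a key, a control item, and $d$ active members of its group, interpolation recovers $\lambda$. No vertex item carries a key for its own groups, but every other vertex item carries at least one such key.

### 5.2 A Small Multi-Path Sketch

The seed is a list $Q$ of $\lceil6d\ln(1/\delta)\rceil$ independent uniform elements of $\mathbb Z_L$. A state holds a table of keys and a set of items. A vertex item starts as itself together with its keys. A control item starts as itself if $y\in Q$, and as the empty state otherwise.

To merge, unite the tables and the sets of items. Then retain the vertex item of $u$ exactly when one of the following holds:

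(a) the table has no key for a side containing $u$;

(b) the table has a key for some side $\kappa$ such that $u\in G_{\kappa,y}$ for some $y\in Q$.

Two different keys for one side, or two different items for one vertex or one pair $(\kappa,y)$, produce an absorbing failure state. This never happens under the promise. The evaluator interpolates any group for which it has the key, the control item and $d$ active members. It answers 1 if it recovers the constant term 1, and answers 0 otherwise.

**Property 5** (Bounded Error). For $0<\delta\le1/3$, this sketch is commutative and idempotent, uses $\mathrm{polylog}(m)\cdot\log(1/\delta)$ bits, and has error at most $\delta$ on every fixed route.

*Proof.* The algebraic properties follow from the merge rule. If a stored vertex $u$ satisfies (a), then the table holds keys for exactly the $d$ sides that avoid $u$. So there is at most one such vertex. At most $2dg|Q|$ vertices satisfy (b), and at most $2d|Q|$ control items are stored. This proves the size bound.

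Fix a promised data set and a route. For each $u$, choose a leaf labeled by its vertex item. Follow the path to the root until the subtree first contains the item of another vertex $u'$. That item carries the key of a side containing $u$ but not $u'$. Choose such a side and call it $\kappa(u)$. These choices do not depend on the seed.

If the group of $u$ in $\kappa(u)$ has its index in $Q$, then $u$ reaches the root. It is retained by (a) below the node just described, and by (b) from that node on.

Some side $\kappa$ equals $\kappa(u)$ for at least $2^d/(6d)=gL/(3d)$ active vertices $u$. Groups of $\kappa$ containing fewer than $d$ of these vertices account for at most $dL\le gL/(6d)$ of them. Since each group has $g$ members, at least $L/(6d)$ groups contain $d$ or more. The evaluator succeeds if $Q$ includes the index of one of these groups. The failure probability is at most $(1-\frac1{6d})^{|Q|}\le\delta$. $\square$

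### 5.3 The Cost of Unbiasedness

Let $\Lambda=(\lambda_\kappa)$ assign a bit to each side. Define a distribution $\nu_\Lambda$ on configurations by choosing all components independently and uniformly, subject to $\varphi_{\kappa,y}(0)=\lambda_\kappa$. The *split at $\kappa$* gives Alice the vertex items of side $\kappa$ and gives Bob everything else. Alice then has neither the key of $\kappa$ nor the set $J$.

**Claim 5.** *Suppose that $\Lambda$ and $\Lambda'$ differ only at $\kappa$. Under the split at $\kappa$, the probabilities that a protocol of cost $s$ answers 1 on $\nu_\Lambda$ and on $\nu_{\Lambda'}$ differ by at most $s/(dgL)+o(1/d)$.*

*Proof.* Fix the seed, the part of $J$ outside $\kappa$, and the keys, strings and polynomials of all other sides. These have the same distribution in both cases. From now on, write $J$ for $J\cap\kappa$, $W_u$ for $W_{u,\kappa}$, and $h$ for $h_\kappa$.

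Alice's message $M$ is now a function of $W=(W_u)_{u\in\kappa}$. The average of $H(M)$ over the fixed choices is at most $s$. Bob's answer is a function of $M$, $J$, the key of $\kappa$, and the control items of $\kappa$.

*Step 1: few strings are exposed.* Call $u\in J$ *exposed* if the actual value of $W_u$ has conditional probability greater than $2^{-w/2}$ given $(M,J,W_{J\setminus\{u\}})$. The set $Z$ of exposed vertices is a function of $(W,J)$. It is therefore independent of the key and the polynomials.

For $S\subseteq\kappa\setminus\{u\}$, let $\iota(u,S)=I(W_u;M\mid W_S)$. This is the expected relative entropy of the law of $W_u$ given $(M,W_S)$ with respect to the uniform law. For any distribution $\mu$ on $\{0,1\}^w$, that relative entropy equals
$$\sum_\omega\Big(\mu(\omega)\log\frac{\mu(\omega)}{2^{-w}}-(\mu(\omega)-2^{-w})\log e\Big).$$
Every summand is nonnegative. A summand with $\mu(\omega)>2^{-w/2}$ is at least $(w/2-2)\mu(\omega)=dg\,\mu(\omega)$. Hence
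$$\Pr[u\text{ exposed}\mid J=S\cup\{u\}]\le\iota(u,S)/(dg).$$

The strings are independent, so $\sum_{u\notin S}\iota(u,S)\le H(M)$ for every $S$. Moreover, $J$ is as likely to equal $S$ as to equal $S\cup\{u\}$. Thus
$$dg\cdot\mathbb E|Z|\le\mathbb E\sum_{u\in J}\iota(u,J\setminus\{u\})=\mathbb E\sum_{u\in\kappa\setminus J}\iota(u,J)\le H(M).$$
By Markov's inequality, the event $\mathcal E=\{|Z|\le L\}$ fails with probability at most $H(M)/(dgL)$.

*Step 2: changing one polynomial.* We change the constant terms of the $L$ polynomials of $\kappa$ one at a time. Each time, we bound the change in $\Pr[\text{answer }1\text{ and }\mathcal E]$. Let $G$ be the group concerned.

Its members are independent and uniform in the $g$ rows of $[g]\times\mathbb Z_L$, independently of $Z$. If $Z$ has $z_j$ vertices in row $j$, then
$$\Pr[\,|Z\cap G|\ge d\mid Z\,]\le\sum_{j_1<\dots<j_d}\prod_{i=1}^d\frac{z_{j_i}}L\le\frac{(|Z|/L)^d}{d!}.$$
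So outcomes in $\mathcal E$ with $|Z\cap G|\ge d$ contribute at most $1/d!$ to the change.

For the other outcomes, fix $J$, the shifts and the other polynomials. For each $T\subseteq G\cap J$ with $|T|<d$, let $\mathcal E_T$ be the event that $\mathcal E$ holds and $Z\cap G=T$. This event is determined by $W$. For each $u\in(G\cap J)\setminus T$ in turn, replace $h(W_u)$ in the control item by an independent uniform element of $F$.

Consider the replacement at $u$. The rest of Bob's view is determined by $V=(M,W_{J\setminus\{u\}})$, by $h$, and by randomness independent of $(W,h)$. Since $u$ is not exposed on $\mathcal E_T$, the measure
$$\mu(\omega)=\Pr[\mathcal E_T\text{ and }W_u=\omega\mid V]$$
has all point masses at most $2^{-w/2}$. The map $h$ is independent of $W$. By Lemma 2, the replacement changes $\Pr[\text{answer }1\text{ and }\mathcal E_T]$ by at most $\epsilon=\sqrt{2g}\,2^{-w/4}$.

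After all the replacements, Bob's view depends on the polynomial of $G$ only through its values at fewer than $d$ distinct nonzero points. For either constant term, these values are jointly uniform and independent of $(W,h)$. The two resulting probabilities are therefore equal. There are at most $g$ replacements for each constant term and at most $2^g$ sets $T$. So changing one polynomial costs at most $1/d!+2^{g+1}g\epsilon$.

*Step 3: summing.* Over all $L$ polynomials, the difference in the probability of answer 1 is at most
$$\Pr[\mathcal E\text{ fails}]+L/d!+L\,2^{g+1}g\epsilon.$$
Since $L\le2^d$ and $w/4>dg/2$, the last two terms are $o(1/d)$. Averaging over the initial choices proves the claim. $\square$

**Theorem 6.** *For sufficiently large $m$, the cube problem has a commutative, idempotent multi-path sketch of $\mathrm{polylog}(m)$ bits with error $1/m$ on every fixed route. Every protocol for it with error $1/3$ and imbalance $1/(20\log m)$ has cost at least $m/80$. In particular, every unbiased scheme with error $1/3$ has expected size $\Omega(m)$ bits on some input.*

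*Proof.* The sketch is given by Property 5. For the lower bound, consider a protocol of cost $s$. With probability $1-o(1)$ we have $|J|\ge2^d/3$. So under any of our splits, the probability of answer 1 is at most $1/3+o(1)$ when all $\lambda_\kappa=0$. It is at least $2/3-o(1)$ when all $\lambda_\kappa=1$.

Change the $2d$ bits $\lambda_\kappa$ one at a time. Before changing $\lambda_\kappa$, move to the split at $\kappa$. Each move changes the probability by at most the imbalance, and Claim 5 bounds the effect of changing the bit. Since $gL=2^{d-1}$,
$$\frac13-o(1)\le 2d\Big(\frac1{20\log m}+\frac{s}{dgL}\Big)\le\frac1{10}+\frac{4s}{2^d}.$$
For large $m$, this gives $s\ge2^d/20\ge m/80$. $\square$

**Corollary 7.** *Every scheme for the cube problem with uniform error $1/3$ has sketches of $m/\mathrm{polylog}(m)$ bits in the worst case.*

*Proof.* By Theorem 3, a $b$-bit scheme gives an ODI scheme with $\sqrt{mb}\cdot\mathrm{polylog}(m)$ bits in expectation. Apply Theorem 6. $\square$

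## 6 Discussion

### 6.1 Uses of the Translation

Theorem 3 applies to every deterministic composable core-set that consists of input items and remains valid for arbitrarily many overlapping parts. Such a core-set may lose accuracy each time it is recomputed at a higher level of a hierarchy. The translated sketch keeps the accuracy of a single composition at every depth.

For example, every weighted graph on $n$ vertices has a $(2k-1)$-spanner with $O(n^{1+1/k})$ edges [2]. A union of such spanners is a $(2k-1)$-spanner of the union of the graphs. So graphs with at most $m$ edges have an ODI sketch with $O(\sqrt{m\,n^{1+1/k}})$ expected edges that always yields a $(2k-1)$-spanner.

The translation uses a fully random set $R$, and in general it tests the covering relation by exhaustive search. Efficient implementations will have to depend on the problem.

### 6.2 Scope of the Lower Bounds

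Both lower bounds use unbiasedness on inputs with more than one acceptable answer. Search and approximation problems have this freedom even without a promise.

For search, the item retained by the knockout sketch reaches every other item of $D$ in its election through a chain of victories within $D$. This follows by induction on the route. Finding such an item is a problem defined on all inputs. Theorem 4 applies to it, because a Condorcet winner, when present, is the only solution.

For approximation, take either of our yes/no problems. Give an instance value 1 if the answer must be 0, value 4 if it must be 1, and value 2 otherwise. The small sketch approximates this value within a factor $\sqrt2$, by reporting $\sqrt2$ or $2\sqrt2$. Any approximation within a factor less than 2 solves the original problem. It therefore obeys our lower bound if it satisfies Definition 2.

These are worst-case results over problems. They do not affect aggregates such as SUM, which already have small approximate ODI sketches.

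## 7 Conclusion

Correctness under duplication can be exponentially cheaper than agreement with the master sketch. For a sketch of $r$ stored items that is correct on all layouts at once, agreement costs $\Theta(\sqrt{mr})$ expected items in the worst case at error at most $1/m$, and one translation achieves this for every problem. For a sketch with a per-route guarantee, the cost can rise from polylogarithmic to $\Omega(m)$ bits. In both cases unbiasedness alone forces the cost.

One case remains open. The translation does not apply to deterministic summaries that are mergeable only on disjoint inputs, because its evaluator places each sampled item at many sites. Theorem 4 gives a square-root lower bound for making such summaries order-insensitive, and we do not know whether it is tight.
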